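# A tight Θ(n²/√k) bound for LSS-LRTA\* with lookahead k on grids, with ties broken toward larger g-values

Claude

*Autonomous unpublished manuscript*

**Abstract** Real-time situated agents can expand only a limited number of states before they move. LSS-LRTA\* expands up to $k$ states per search, but its known bound of $n^2/2-n/2$ action executions on grids with $n$ cells does not depend on $k$. In this article, we determine how the worst case depends on $k$ when A\* breaks ties toward larger g-values. Our upper bound holds in undirected state spaces with bounded integer action costs, consistent nonnegative integer h-values and a goal that stays reachable. On unit-cost grids, known or unknown, it is $n+(n^2+2kn)/(2\sqrt k-1)$, where $n$ counts the cells not initially known to be blocked. For all $k\le n/20$, we construct known acyclic mazes with Manhattan distances as h-values in which $\Omega(n^2/\sqrt k)$ action executions occur if the remaining ties are broken unfavorably. The worst case is thus $\Theta(n^2/\sqrt k)$ in this range. It stays quadratic if the tie-breaking rule is dropped or the state space is directed.

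**Keywords** Real-time search · Lookahead · Worst-case analysis · Tie breaking

## 1 Introduction

Consider a game character that must walk to a given location on a partly known map. It has time for a few A\* expansions, follows the best path found so far, and searches again. Its designer chooses the number $k$ of expansions per search (= lookahead) and would like to know what a larger lookahead guarantees.

Koenig and Sun [9] introduced LSS-LRTA\* for such agents. Their main guarantee, Theorem 3 of [9], yields at most $n^2/2-n/2$ action executions on grids with $n$ cells. This bound is the same for every lookahead, although the trajectories in their maze experiments become much shorter as the lookahead grows.

We first improve their bound by a factor of order $\sqrt k$, for undirected state spaces with bounded integer action costs and integer h-values. We leave LSS-LRTA\* unchanged except for fixing a choice that its pseudo code leaves open: ties among smallest f-values go to a largest g-value, as is common for A\*. We then show that the factor $\sqrt k$ is optimal under this rule, already in acyclic mazes with Manhattan distances. Finally, we show that neither the rule nor undirectedness can simply be dropped.

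## 2 Our navigation tasks

The agent moves with unit costs on a finite four-neighbor grid and must reach a goal cell that is reachable from its start cell. It may know some or all blocked cells in advance. It presumes every other cell to be unblocked until it observes otherwise (= freespace assumption). The states are the $n$ cells that are not initially known to be blocked.

### 2.1 Bounds that do not depend on the lookahead

LSS-LRTA\* extends Korf's LRTA\* [10]. The quadratic bound for LRTA\* goes back to Ishida and Korf [5], and Koenig and Simmons [8] showed that it is tight for lookahead one. Koenig [6] and Koenig and Sun [9] extended the underlying potential argument to larger local search spaces. For unit costs, Theorem 3 of [9] bounds the number of action executions by

$$\sum_{s\in S'}\bigl(\overline{gd}(s)-h_0(s)\bigr)+h_0(s_{\rm start}),$$

where $S'$ contains the visited states, $\overline{gd}$ bounds their future goal distances and $h_0$ denotes the initial h-values. We know of no earlier worst-case bound for LSS-LRTA\* that decreases with the lookahead. We reuse the idea of charging movement to increases of the h-values.

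### 2.2 Other results on lookahead and trajectory length

Sturtevant and Bulitko [12] prove lower bounds on state revisits for LRTA\* and explain that their analysis does not carry over to more complex methods. Hernández and Baier [4] shorten the trajectories of LSS-LRTA\* experimentally by steering it away from heuristic depressions. Efroni, Ghavamzadeh and Mannor [2] prove that the regret of a version of real-time dynamic programming decreases with its lookahead. Their lookahead is the depth of a full-width search in a finite-horizon problem, not a budget of expansions. Planning complete paths needs only $O(n\log n)$ action executions on grids [11], but does not bound the effort per search.

## 3 LSS-LRTA\*

### 3.1 Formalization of LSS-LRTA\*

We make the following assumptions, all of which our navigation tasks satisfy with $C=1$ and Manhattan distances.

- The finite state space is undirected: every action always has a reverse action of equal cost.
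- Action costs lie in $\{1,\dots,C\}\cup\{\infty\}$. They can increase but never decrease, and the goal state remains reachable from the current state.
- The initial h-values $h_0$ are nonnegative integers and consistent. That is, the h-value of the goal state is zero, and no action decreases the h-value by more than its cost.

LSS-LRTA\* repeats three steps until the agent reaches the goal state.

1. It runs A\* [3] from the current state $s$, with f-values $f=g+h$, until $k$ states have been expanded or the goal state has a smallest f-value in *OPEN*. The expanded states form the local search space $L$, and the states left in *OPEN* form its *border*. The *target* $z$ is a border state with smallest f-value, namely the goal state if possible.
2. It uses Dijkstra's algorithm [1] to replace $h(u)$, for all $u\in L$, with
$$h'(u)=\min_{b\notin L}\bigl(\operatorname{dist}(u,b)+h(b)\bigr).\tag{1}$$
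Other h-values stay the same. By consistency, it suffices to minimize over paths that stay in $L$ until they end on the border.
3. It moves the agent to $z$ along the path found by A\* (= planned path). If action costs on this path increase, the agent stops early (= interruption).

**Tie-breaking rule.** Whenever a state is selected from *OPEN*, for expansion or as the target, it has a largest g-value among the states with smallest f-value. Remaining ties are broken arbitrarily.

### 3.2 Illustration of LSS-LRTA\*

Suppose that $k=2r-1$ and the agent is at the bottom of a V-shaped depression with slope one in a corridor. It expands $r-1$ cells on each side, increases the sum of the h-values by $2r^2$ and moves $r$ steps. This suggests a speedup of order $k$.

Now suppose that the agent is at the bottom of a dead end of depth $\sqrt k$ that opens into a large region. A\* climbs out of the dead end and spends its remaining expansions on cells whose h-values may increase only by a constant. The agent then learns $O(k)$ and may be sent into the next dead end, about $\sqrt k$ steps away. Section 3.3 shows that, in an amortized sense, nothing worse can happen. Section 4.1 shows that this situation can recur throughout a run.

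### 3.3 Analysis of LSS-LRTA\*

We use the following known properties. The h-values of LSS-LRTA\* never decrease and remain consistent, hence admissible [9, Theorems 1 and 2]. They remain integers by (1). With consistent h-values, A\* selects states in order of nondecreasing f-values, and the g-value of a selected state is its distance from $s$.

A path from $u\in L$ through $L$ to a border state $b$ has length at least $g(b)-g(u)$. Hence

$$h'(u)\ge f(z)-g(u)\quad\text{for all }u\in L,\tag{2}$$

with equality along the planned path. The right-hand side is the update of Real-Time Adaptive A\* [7].

For a single search, let $d=g(z)$ be the length of the planned path. Let $\Delta=h'(s)-h(s)=f(z)-h(s)$, and let $G=\sum_{u\in L}(h'(u)-h(u))$ (= gain). Undirectedness and consistency give $h(u)\le h(s)+g(u)$, so

$$f(z)-f(u)\ge\Delta-2g(u)\quad\text{for all }u\in L\cup\{z\}.\tag{3}$$

In particular, $d\ge\Delta/2$.

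**Lemma 1** *At most $d-\lceil\Delta/2\rceil$ expanded states keep their h-values.*

*Proof* Let $u\in L$ satisfy $h'(u)=h(u)$. Then there is a path $u=u_0,\dots,u_j$ through $L$ to a border state whose length is $h(u)-h(u_j)$. By consistency, its prefix up to $u_i$ has length exactly $h(u)-h(u_i)$ for every $i$.

Let $x$ be any state selected after $u$, possibly the target. At the time of this selection, let $u_i$ be the first unexpanded state on the path. Then $i\ge1$, and $u_i$ is in *OPEN* with $g(u_i)\le g(u)+h(u)-h(u_i)$. Thus

$$f(u_i)\le f(u)\le f(x)\le f(u_i),$$

and all these values are equal. Since $h(u_i)<h(u)$, the tie-breaking rule gives $g(x)\ge g(u_i)>g(u)$.

The states that keep their h-values therefore have distinct g-values, all smaller than $d$. Taking $x=z$ also gives $f(u)=f(z)$, so $g(u)\ge\Delta/2$ by (3). There are $d-\lceil\Delta/2\rceil$ integers in $[\Delta/2,d)$. □

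**Lemma 2** *Every search satisfies $G\ge\Delta^2/(4C)+\Delta/2$. A search that expands $k$ states also satisfies $G\ge\Delta^2/(4C)+\Delta/2+k-d$.*

*Proof* Let $s=v_0,v_1,\dots$ be the planned path, and write $j=\lceil\Delta/(2C)\rceil=\Delta/(2C)+\theta$ with $0\le\theta<1$. The path has at least $j$ actions since $d\ge\Delta/2$. For $i<j$, the h-value of $v_i$ increases by at least $\Delta-2Ci>0$ according to (2) and (3). These $j$ states contribute at least

$$j\Delta-Cj(j-1)=\frac{\Delta^2}{4C}+\frac\Delta2+C\theta(1-\theta)$$

to the gain, which proves the first claim. If $|L|=k$, then Lemma 1 shows that at least $k-(d-\lceil\Delta/2\rceil)-j\ge k-d$ other h-values increase, each by at least one. □

**Theorem 1** *Assume the conditions and the tie-breaking rule of Section 3.1, and let $k>C/4$. Let $S'$ be the set of states that are ever expanded, $\overline{gd}(s)$ the largest finite goal distance that $s$ ever has, and $I$ the number of interruptions. Put*

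$$\Phi=\sum_{s\in S'}\bigl(\overline{gd}(s)-h_0(s)\bigr)+h_0(s_{\rm start}).$$

*Then the agent reaches the goal state along a trajectory of length at most*

$$h_0(s_{\rm start})+\frac{\Phi+k(I+1)}{\sqrt{k/C}-1/2}.$$

The trajectory length also bounds the number of action executions. The quantity $\Phi$ is the bound of Koenig and Sun, summed over the expanded states instead of the visited ones. For unit costs, Theorem 1 thus divides their expression by $\sqrt k-1/2$, up to additive terms.

*Proof* Consider any finite number of initial searches, and let $D$ be the distance traveled after them. The h-value of the current state increases by $\Delta$ with each search. It decreases by the action cost with each action execution, since (2) is an equality on the planned path. Hence

$$D=h_0(s_{\rm start})+\sum\Delta-h(\text{current state})\le h_0(s_{\rm start})+\sum\Delta.\tag{4}$$

An h-value changes only when its state is expanded. At that time the state is connected to the agent and thus has a finite goal distance. Admissibility therefore gives $\sum G\le\Phi-h_0(s_{\rm start})$.

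Let $\rho=\sqrt{k/C}-1/2>0$. The inequality of arithmetic and geometric means gives

$$\Delta^2/(4C)+\Delta/2+k\ge(\rho+1)\Delta.$$

Call a search *regular* if it expands $k$ states and its planned path is executed completely. By Lemma 2, regular searches satisfy $G\ge(\rho+1)\Delta-d$, and all searches satisfy $G\ge(\rho+1)\Delta-k$.

The lengths $d$ of the regular searches sum to at most $D$. A search with fewer than $k$ expansions has the goal state as its target, so it is interrupted or is the last search. At most $I+1$ searches are thus not regular, and

$$\Phi-h_0(s_{\rm start})\ge(\rho+1)\sum\Delta-D-k(I+1).$$

Substituting (4) yields $\rho\sum\Delta\le\Phi+k(I+1)$. Using (4) again gives the stated bound on $D$.

Finally, $I$ is finite because action costs can increase only finitely often, and every uninterrupted search moves the agent. The run therefore ends, and it can end only at the goal state. □

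**Corollary 1** *On our navigation tasks with consistent nonnegative integer h-values, LSS-LRTA\* with the tie-breaking rule needs at most*

$$n+\frac{n^2+2kn}{2\sqrt k-1}$$

*action executions. This is at most $4n^2/\sqrt k$ if $k\le n$.*

The coefficient of $n^2$ is below $1/2$ for every $k\ge3$. For $k=49$, it is $1/13$.

*Proof* Every interruption is caused by a newly observed blocked cell, so $I+1\le n$. Also, $h_0(s_{\rm start})\le n$.

Fix $j\in\{1,\dots,n-1\}$, and consider the last time, if any, at which some state has a finite goal distance of at least $j$. A shortest path from that state contains $j$ states with goal distances $0,\dots,j-1$. Their goal distances were no larger before, and no finite goal distance reaches $j$ afterwards. Thus at most $n-j$ states have $\overline{gd}\ge j$. It follows that

$$\Phi\le\sum_{s\in S'}\overline{gd}(s)\le\sum_{j=1}^{n-1}(n-j)\le n^2/2.$$

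Now apply Theorem 1 with $C=1$. □

## 4 Worst-case behavior of LSS-LRTA\*

### 4.1 Mazes

We use known acyclic mazes with Manhattan distances as initial h-values. The h-values of neighboring cells then always differ by exactly one, since (1) preserves consistency and parity. We say that an edge *points* to its endpoint with the smaller h-value, and that traversing it in the opposite direction is going *uphill*.

The *layer* of a cell $u$ is the number of uphill edges on the path from the current cell $s$ to $u$. Thus $f(u)=h(s)+2\operatorname{layer}(u)$. Similarly, (1) becomes

$$\frac{h'(u)-h(u)}2=\text{the fewest uphill edges on a path from $u$ to a cell outside $L$}.\tag{5}$$

No search considered in this subsection generates the goal cell.

**Lemma 3** *Suppose that exactly $k$ cells have layers smaller than $j$. Then A\* expands these cells, and the tie-breaking rule permits any border cell farthest from $s$ as the target. Afterwards, an edge with an expanded endpoint points away from $s$ if it lies on the path from $s$ to a border cell, and toward $s$ otherwise. All other edges are unchanged.*

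*Proof* Along a path away from $s$, the layer increases by zero or one per edge. Hence A\* expands the $k$ cells, and all border cells have layer $j$ and the same f-value. By (1) and (2), $h'(u)=f(z)-g(u)$ on every path from $s$ to a border cell. From any other expanded cell, every path out of $L$ begins with a step toward $s$. The new h-value of that cell is thus one larger than that of its neighbor toward $s$. □

**Theorem 2** *For all $k\ge1000$ and $n\ge20k$, there is a known acyclic maze with at most $n$ unblocked cells in which LSS-LRTA\*, with Manhattan distances and the tie-breaking rule, executes at least $n^2/(600\sqrt k)$ actions for some resolution of the remaining ties. For each $k<1000$, the same holds with $\Omega(n^2)$ actions.*

Together with Corollary 1, this shows that the worst case is $\Theta(n^2/\sqrt k)$ for $1\le k\le n/20$.

The maze consists of a comb with teeth of length $\Theta(\sqrt k)$, followed by a long uphill corridor. In every round, the agent enters every tooth of the comb, which takes $\Omega(n)$ actions but increases the h-values there by only $O(\sqrt k)$. The corridor permits $\Omega(n/\sqrt k)$ rounds. The other parts of the maze make the expansion counts exact and return the agent to its start cell.

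*Proof* Assume first that $k\ge1000$.

**Parameters.** Let $T(x)=\sum_{j\ge1}\max(x-4j,0)$. For an integer $x\ge0$ with remainder $e$ modulo 4, summation gives $T(x)=(x(x-4)+e(4-e))/8$. Thus

$$x(x-4)/8\le T(x)\le(x-2)^2/8.$$

Let $w$ be the largest integer with $2w-1+T(w)\le k$, and put $K=k-2w+1$. Then

$$w\ge80,\qquad 10w\le w^2/8\le k\le0.15w^2,\qquad T(w)\le K\le T(w+1)+1.$$

We use the following further parameters.

- Let $a=K-T(w-1)$. Then $0\le a\le w/2+1$.
- Let $q$ be the largest integer with $Q:=q(q+1)/2\le K$, so that $K-Q\le q$. We have $2q<w$, since otherwise $Q\ge w(w+2)/8>(w-1)^2/8+1\ge K$. Hence $Q\ge k-2.5w$, which implies $Q\ge4w$ and $2Q\ge k$.
- Let $r$ be the largest multiple of $w$ with $2r-1\le k$. Then $r\ge5w$ and $0\le k-2r+1<2w$.
- Let $m=\lfloor n/(8w)\rfloor\ge n/(16w)$ and $N=\lfloor n/(12r)\rfloor\ge n/(24r)$.

Finally, put

$$x_i=6w+4i\ \ (0\le i\le m),\qquad B=x_m+w,\qquad J=B+w,\qquad X=J+(N+1)r.$$

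**The maze.** The *spine* consists of the cells $(x,0)$ with $-w<x\le X$, which we denote by $x$. The agent starts at $0$. A *tooth* at $x$ is a straight dead end attached to this cell. It runs north if $x$ is even and south if $x$ is odd, so different teeth do not touch. The teeth are as follows.

| Kind | Position | Length |
|---|---|---|
| reserve | $x+j$, for $x\in\{0,2w,4w\}$ and $1\le j\le q$ | $j$ |
| padding | $0,\ 2w,\ 4w$ | $K-Q$ |
| padding | $w,\ 3w,\ 5w$ | $K-Q+q$ |
| padding | $x_0$ | $a$ |
| comb | $x_i$, for $1\le i\le m$ | $w-4+a$ |
| taper | $x_m+4j$, for $0<4j<w$ | $w-4j$ |
| padding | $B$ | $K-T(w)$ |
| padding | $J+ir$, for $1\le i\le N$ | $k-2r+1$ |

All teeth are shorter than $2w$, and the padding teeth west of $J$ are shorter than $w$. The reserve teeth form three groups. Every integer from $0$ to $Q$ is the total length of some subset of each group.

At $J$, we attach a *bush* of exactly $k-r-w+1$ cells. It is a connected subset, containing $(J,1)$, of the tree

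$$\{(x,y): y\ge1,\ |x-J|+y<w,\ \text{and ($x=J$ or $y$ is even)}\}.$$

This tree is large enough, since its even rows with $y\le w/2$ contain at least $(w/4-1)(w-1)\ge k$ cells. It touches no tooth, and all its cells are at distance less than $w$ from $J$.

An exit corridor runs from $X$ north to row $2w+1$, west to column $-w-1$, and south to the goal cell $(-w-1,0)$. All other cells are blocked. The maze is acyclic. Initially, all spine edges point west and all tooth edges point toward the spine.

The spine and the exit corridor have $2X+6w+3$ cells. The comb teeth have at most $1.5wm$ cells, the teeth east of $J$ at most $Nr$, and the other teeth and the bush at most $5k+w$. The total is at most $9k+2wm+3Nr\le n$.

The *depth* of a spine or tooth cell $(x,y)$ is $x+|y|$. The table implies the following property.

(P) For $0\le i\le m$, the teeth strictly between $x_i$ and $x_i+w$ are at the positions $x_i+4j$. Each reaches depth $x_i+w$, and together they contain $T(w-1)$ cells of smaller depth.

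**The invariant.** The run begins with phases $t=1,\dots,N$. Each phase has $r/w$ rounds, indexed by $p=0,w,\dots,r-w$. Let $X_t=J+(N+2-t)r$. At the start of round $p$ of phase $t$:

1. The agent is at $0$.
2. The spine edges between $0$ and $X_t$ point west, except that the $p$ edges between $J+1$ and $J+p+1$ point east.
3. All teeth other than the reserve teeth point toward the spine.

This holds initially. We now follow one round. In Steps 1–4, exactly $k$ cells have layers smaller than $w$ in every search, so Lemma 3 applies.

**Step 1: Crossing the reserve teeth.** For $x=0,2w,4w$ in turn, the agent searches at $x$ and then at $x+w$. Whenever it arrives at one of $w,2w,\dots,6w$, the $w$ spine edges behind it point east, by Lemma 3 for the preceding search.

At $x$, the cells with layers smaller than $w$ are the $2w-1$ nearest spine cells, the padding tooth, and the $Q$ cells of the adjacent reserve group. This holds for any directions of the reserve edges and, if $x=0$, of the edges west of $0$, because those cells are at distance less than $w$. The count is $2w-1+(K-Q)+Q=k$. All border cells are at distance $w$, and we choose $x+w$. The reserve group now points toward the spine.

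At $x+w$, the spine cell $x+j$ has layer $w-j$, so the tip of its reserve tooth has layer $w$. The count is $2w-1+(K-Q+q)+(Q-q)=k$. All border cells are at distance $w$, and we choose $x+2w$. The tips were border cells, so the reserve group now points away from the spine.

**Step 2: Entering the comb.** At $x_0$, the count is $2w-1+a+T(w-1)=k$ by (P). The border consists of $x_0-w$ and the cells of depth $x_0+w$ east of $x_0$, all at distance $w$. We choose the one in the tooth at $x_1$.

**Step 3: Visiting all comb teeth.** For $i=1,\dots,m$, the following holds before the next search. The agent is in the tooth at $x_i$, at distance $w-4$ from the spine. Among the spine edges between $x_{i-1}$ and $J$ and the edges of the teeth at positions in $(x_{i-1},J)$, exactly those leading to depths at most $x_{i-1}+w$ point toward greater depth. Step 2 establishes this for $i=1$.

The cell $x_i$ then has layer $w-4$. The cell $x_i-j$ has layer $w-4+j$ for $0\le j\le4$. A spine or tooth cell of depth $\delta$ with position in $(x_i,J)$ has layer $w-4+\max(0,\delta-x_{i-1}-w)$. The cells with layers smaller than $w$ are thus:

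- the $w-4+a$ cells of the tooth at $x_i$, whose tip has layer $a<w$;
- the $w+3$ spine cells strictly between $x_{i-1}$ and $x_i+w$;
- the $T(w-1)$ tooth cells from (P).

Their number is $k$. The border consists of $x_{i-1}$, at distance $w$, and the cells of depth $x_i+w$ east of $x_i$, at the larger distance $2w-4$. Among the latter, we choose the one in the tooth at $x_{i+1}$ if $i<m$, and the spine cell $B$ if $i=m$.

By Lemma 3, the tooth at $x_i$ now points toward the spine, and the edges between $x_{i-1}$ and $x_i$ point west. The edges east of $x_i$ leading to depths at most $x_i+w$ point toward greater depth. This establishes the claim for $i+1$. Step 3 takes $m(2w-4)$ action executions.

**Step 4: Leaving the comb.** Every taper tooth ends at depth $B$, so it now points away from the spine and has the same layer as its spine cell. The count at $B$ is $2w-1+T(w)+(K-T(w))=k$. The border is $\{x_m,J\}$, both at distance $w$, and we choose $J$.

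Now the spine points west between $0$ and $B$, and east between $B$ and $J$. The edge between $-1$ and $0$ points to $0$. The reserve teeth point away from the spine, and all other teeth point toward it.

**Step 5: Searching at $J$.** The cell $J-j$ has layer $j$ for $0\le j\le w$. The cell $J+j$ has layer $\max(1,j-p)$ for $1\le j\le r$. The cells with layers smaller than $w$ are thus the bush and the spine cells strictly between $B$ and $J+p+w$. Their number is $k-(r-w-p)$. We distinguish two cases.

*Case 1: $p<r-w$.* After these cells have been expanded, *OPEN* contains $B$ and $J+p+w$, both of layer $w$. The latter is at least as far from $J$, and we expand it. Its successor has layer $w+1$. Thus $B$ is next, and $r-w-p-1\ge1$ expansions remain. Step 6 completes this search with a target on the spine west of $B$.

By (5), the resulting increases of the h-values, divided by two, are:

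- $0$ on the spine at and west of $B$;
- $j$ at $B+j$, for $0\le j\le w$;
- $w$ from $J$ to $J+p+1$;
- $w-j$ at $J+p+1+j$, for $0\le j\le w$.

Hence the edges between $B$ and $J$ turn west, and those between $J+p+1$ and $J+p+w+1$ turn east. This is Condition 2 of the invariant for round $p+w$.

*Case 2: $p=r-w$.* Lemma 3 applies, and the agent moves to $J+r$. The spine now points west between $0$ and $J$ and east between $J$ and $J+r$. The bush points toward $J$.

The agent next searches at $J+ir$ for $i=1,\dots,N+1-t$. Each time, the cells with layers smaller than $r$ are $2r-1$ spine cells and the padding tooth, which are $k$ cells. The two border cells are at distance $r$. We choose the eastern one, except in the last search, where we choose the western one. By Lemma 3, all edges between $0$ and $X_{t+1}$ then point west, and the padding teeth point toward the spine. This is Condition 2 for the first round of phase $t+1$.

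**Step 6: Returning to the start cell.** In both cases, A\* is about to expand a spine cell $x\ge4w$ and has $b$ expansions left, with $1\le b\le k$. Moreover, $x=B$ or $b=k$. The unexpanded cells of the current layer are the spine cells $0,\dots,x$ and the reserve teeth attached to them.

Under the tie-breaking rule, A\* proceeds west along the spine. At each reserve tooth, the first tooth cell ties with the next spine cell. We can therefore either skip the tooth or expand all of it before continuing west. Let $y=x-b$.

- If $y\ge4w$, we skip all teeth. The target is $y$.
- If $0<y<4w$, then $x\ge5w$. We expand teeth of total length $4w-y\le Q$ from the third group. The target is $4w$.
- If $y\le0$, we expand teeth of total length $-y\le k\le2Q$ from the first two groups. The target is $0$.

We repeat this with $b=k$ until the agent is at $0$. The second option is always followed by the third, so no group is used twice. By (5), these expansions change h-values only in reserve teeth. The invariant thus holds for the next round.

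**Counting.** There are $Nr/w$ rounds. Since $80\le w\le\sqrt{8k}$, Step 3 alone accounts for

$$\frac{Nr}{w}\,m\,(2w-4)\ \ge\ 1.95\cdot\frac n{24}\cdot\frac n{16\sqrt{8k}}\ \ge\ \frac{n^2}{600\sqrt k}$$

action executions.

**Small lookaheads.** For $k<1000$, let $r=\lceil k/2\rceil$. Use a spine from $-r+1$ to a multiple $X=\Theta(n)$ of $2kr$, an exit corridor as above with $r$ in place of $w$, and a tooth of length $k-2r+1\in\{0,1\}$ at every multiple of $r$ in $[0,X)$.

As in Case 2, the agent can move from $0$ to $r,2r,\dots$ and turn back at any of these cells. (For $k=2$, we resolve the tie for the second expansion in favor of the tooth.) If it turns back at $x+r$, where $x$ is a multiple of $kr$, then it moves to $x$ and from there to $0$ in steps of $k$. All edges between $0$ and $x+r$ then point west, so it can repeat this with $x-kr$. Using $x=X-kr,X-2kr,\dots,0$ gives $\Omega(X^2/(kr))=\Omega(n^2)$ action executions. □

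### 4.2 Arbitrary tie breaking and directed state spaces

**Theorem 3** *Let $k\ge2$ and $n\ge20k$.*

*(a) Without the tie-breaking rule, LSS-LRTA\* can execute $\Omega(n^2)$ actions in a known acyclic maze with at most $n$ unblocked cells and Manhattan distances.*

*(b) There is a directed unit-cost state space with at most $n$ states, finite goal distances and consistent integer h-values in which LSS-LRTA\* executes $\Omega(n^2)$ actions however it breaks ties.*

*The implied constants do not depend on $k$.*

In either setting, even a lookahead proportional to $n$ improves the worst case by at most a constant factor.

*Proof* (a) Let $Y=k\lfloor n/(3k)\rfloor-1$. Use the spine $-Y,\dots,Y$ and a corridor that runs from $Y$ south to row $-2$ and then west to the goal cell $(0,-2)$. There are $3Y+3\le n$ cells. The agent starts at $k-1$.

At the start of round $t=0,\dots,Y-1$, the agent is at $k-1-t$. The spine points east between $-Y$ and $-t$, and west between $-t$ and $Y-t$. The first search expands the $k$ cells of layer zero and increases their h-values by two. Both border cells have layer one, and we choose $k-t$.

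The agent is now at a cell $x$ that is alone in layer zero. Layer one contains $x+1$ and $-t-1,\dots,x-1$. We expand $x,x-1,\dots,x-k+1$, so only $h(x)$ increases, and we choose the target $x+1$. This repeats until $x=Y-1-t$, where we choose $x-k$ instead.

The spine then points west between $-t-1$ and $Y-1-t$. The agent moves west in steps of $k$ without changing h-values. It arrives at $k-2-t$ because $k$ divides $Y+1$, and the next round begins. The $Y$ rounds take at least $Y(Y-k)=\Omega(n^2)$ action executions.

(b) Let $N=\lfloor n/3\rfloor$. The states are $b_1,\dots,b_N$, $p_1,\dots,p_{k-1}$ and $e_0,\dots,e_N$, with start state $b_1$ and goal state $e_0$. The actions are

$$b_i\to p_1,\qquad p_j\to p_{j+1},\qquad p_{k-1}\to b_i,\qquad p_{k-1}\to e_N,\qquad e_j\to e_{j-1},$$

for all applicable indices. Let $h_0(e_j)=j$, and let all other initial h-values be zero.

A search at $b_i$ must expand exactly $b_i,p_1,\dots,p_{k-1}$. Its border consists of $e_N$ and the other states $b_j$, all with g-value $k$. Thus $e_N$ becomes the target only when $N-1$ of the states $b_j$ have h-values of at least $N$. The h-value of $b_j$ increases only in searches that start at $b_j$, so $\sum\Delta\ge N(N-1)$. The equality in (4) does not use undirectedness and shows that reaching the goal state takes at least $N(N-1)$ action executions. □

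## 5 Conclusions

In this article, we determined how the lookahead affects the worst-case trajectory length of LSS-LRTA\*. The table summarizes the results for unit costs, consistent nonnegative integer h-values and $2\le k\le n/20$. The quadratic upper bounds are those of [9].

| State spaces | Tie breaking | Worst-case action executions |
|---|---|---|
| Grids, with any prior knowledge of blocked cells | Larger g-values first | $\Theta(n^2/\sqrt k)$ |
| Grids, with any prior knowledge of blocked cells | Arbitrary | $\Theta(n^2)$ |
| Known and directed, with finite goal distances | Any rule | $\Theta(n^2)$ |

Our mazes are known in advance and rely on an unfavorable resolution of ties among equal f-values and g-values. It remains open whether random resolution of these ties gives a better expected bound, whether the lower bound extends to completely unknown grids, and what holds for real-valued action costs and h-values.

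## References

1. Dijkstra, E. (1959). A note on two problems in connexion with graphs. *Numerische Mathematik, 1*, 269–271.
2. Efroni, Y., Ghavamzadeh, M., & Mannor, S. (2020). Online planning with lookahead policies. In *Advances in Neural Information Processing Systems*. arXiv:1909.04236.
3. Hart, P., Nilsson, N., & Raphael, B. (1968). A formal basis for the heuristic determination of minimum cost paths. *IEEE Transactions on Systems Science and Cybernetics, 4*(2), 100–107.
4. Hernández, C., & Baier, J. (2012). Avoiding and escaping depressions in real-time heuristic search. *Journal of Artificial Intelligence Research, 43*, 523–570.
5. Ishida, T., & Korf, R. (1991). Moving target search. In *Proceedings of the International Joint Conference on Artificial Intelligence*.
6. Koenig, S. (2001). Minimax real-time heuristic search. *Artificial Intelligence, 129*, 165–197.
7. Koenig, S., & Likhachev, M. (2006). Real-Time Adaptive A\*. In *Proceedings of the International Joint Conference on Autonomous Agents and Multiagent Systems*.
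8. Koenig, S., & Simmons, R. (1993). Complexity analysis of real-time reinforcement learning. In *Proceedings of the National Conference on Artificial Intelligence*.
9. Koenig, S., & Sun, X. (2009). Comparing real-time and incremental heuristic search for real-time situated agents. *Autonomous Agents and Multi-Agent Systems, 18*, 313–341.
10. Korf, R. (1990). Real-time heuristic search. *Artificial Intelligence, 42*(2–3), 189–211.
11. Mudgal, A., Tovey, C., & Koenig, S. (2004). Analysis of greedy robot-navigation methods. In *Proceedings of the Conference on Artificial Intelligence and Mathematics*.
12. Sturtevant, N., & Bulitko, V. (2016). Scrubbing during learning in real-time heuristic search. *Journal of Artificial Intelligence Research, 57*, 307–343.
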